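\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bt}{\bar\theta}

\begin{document}

\begin{frontmatter}

\title{A Short Error Analysis of the Fast Estimate of Expected Information Gain\\ for Seismic Source Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the error estimate of Long, Motamed and Tempone for Bayesian experimental design. For $N$ measurements with Gaussian noise, it states that the expected information gain equals a single integral over the prior, involving the log-determinant of the Gauss--Newton Hessian, up to an error of order $N^{-1}$. We compare the posterior with the Gaussian obtained by one Gauss--Newton step from a least-squares estimator on a grid. The Gaussian logarithmic Sobolev inequality bounds the divergence between the two, and one integration by parts gives the result. The posterior normalizing constant is never estimated, and only two derivatives of the model and one of the prior are needed. We make explicit the identifiability and regularity conditions that the original argument uses tacitly, and show by examples that the estimate is false without them.
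\end{abstract}

\begin{keyword}
Bayesian experimental design \sep Information gain \sep Laplace approximation \sep Logarithmic Sobolev inequality \sep One-step estimator
\end{keyword}

\end{frontmatter}

\section{Introduction}

In seismic source inversion, a few parameters of an earthquake are inferred from long, noisy records of ground motion. A proposed array of receivers can be rated by its expected information gain, $I$, the mean Kullback--Leibler divergence of the posterior from the prior. Direct sampling of $I$ requires nested integration, with a wave equation to be solved for each parameter sample. Long, Motamed and Tempone \cite{LMT}, extending \cite{LSTW} to experiments that cannot be repeated, replace $I$ by a single integral, $\hat I$. Their main result, on which their computations rest, is the estimate $I=\hat I+\mathcal O(N^{-1})$, where $N$ counts the measurements \cite[Theorem~4]{LMT}. They reach it through successive expansions of the posterior mode, the posterior density, the log-prior and the inverse Hessian.

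The approximation $I\approx\hat I$ is also known in statistics, where Clarke and Barron \cite{CB} prove it with error $o(1)$, and in neural coding \cite{BN}. The closest result with a rate that we know is that of Huang and Zhang \cite[Theorems~2.1 and~2.2]{HZ}. They treat general likelihoods, derive the upper and lower bounds separately, and include a bound on the posterior tails among their hypotheses. Error bounds for the Laplace approximation of the posterior itself are given in \cite{SSW,HK} and, by means of logarithmic Sobolev inequalities, in \cite{Dehaene,KGB}. Such inequalities also yield Efroimovich's upper bound on $I$ \cite{Efr,ALPC} and the recent design bounds of \cite{DVZ}. These last bounds are expressed through averaged matrices, whereas $\hat I$ averages a log-determinant.

In this paper, we obtain both sides of the estimate from one identity. We work with the gradient of the log-posterior, in which the normalizing constant does not appear, and we replace the posterior mode by a minimizer over a grid. A sum over the grid then does the work of the tail estimates and of the uniform control of the random Hessian. No integral is expanded by Laplace's method, and posterior concentration is not assumed. The ingredients are classical. Estimation on a grid and the one-step correction are due to Le Cam; see \cite{LeCam} and \cite[Section~5.7]{vdV}. The logarithmic Sobolev inequality is applied to posteriors in \cite{ALPC,Dehaene,KGB}. Integration by parts under the posterior underlies the van Trees inequality \cite{GL} and the approach to posterior normality in \cite{WT}. Our contribution is their combination in the identity \eqref{identity}, whose terms are bounded by second moments.

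The hypotheses need a comment. With only the two assumptions printed in \cite{LMT}, read literally, the estimate is false. The argument given there also uses derivative bounds that are uniform over the measurements, a single dominant posterior mode, and a smooth prior. We state a condition for each of these and show that none of the three can be omitted. For unbounded parameter sets we also impose a moment condition, discussed in Remark~\ref{moment}. The formula and the rate are exactly those of \cite{LMT}. The intermediate $\mathcal O(N^{-2})$ formula in \cite[Theorem~3]{LMT} is not used, and we show that its rate fails even for a smooth identifiable model.

Section~2 sets up the design problem. Section~3 contains the assumptions, the results and their complete proofs. Section~4 gives the examples, on which the proofs do not depend, and Section~5 concludes.

\section{The Experimental Design Problem}

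We recall the observation model of \cite{LMT} and the two quantities to be compared. The experimental setup is fixed throughout.

\subsection{Bayesian inference for the source parameters}

Let $\theta\in\R^k$ be the true parameter vector, drawn from a prior density $p$, and put $h=\log p$. We write $u$ for a generic parameter value. Each of $N_R$ receivers records, at each of $N_t$ times, the vector
\[
y_{r,m}=g_r(t_m,\theta)+\epsilon_{r,m}\in\R^d .
\]
As in the likelihood of \cite{LMT}, the errors $\epsilon_{r,m}\sim\mathcal N(0,C_\epsilon)$ are independent of each other and of $\theta$. Let $N=N_RN_t$. Multiplying the records by $C_\epsilon^{-1/2}$ and stacking them, we obtain
\[
Y=G(\theta)+Z,\qquad Z\sim\mathcal N(0,\mathrm{Id}_{dN}).
\]
The posterior density is $p_Y(u)\propto p(u)\exp(-|Y-G(u)|^2/2)$. Here and below, $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix or tensor. The gradient of the log-likelihood and the Gauss--Newton Hessian are
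\begin{align*}
v(u)&=\nabla G(u)^\top\bigl(Y-G(u)\bigr),\\
H(u)&=\nabla G(u)^\top\nabla G(u)=\sum_{r,m}\nabla g_r(t_m,u)^\top C_\epsilon^{-1}\,\nabla g_r(t_m,u).
\end{align*}
Our $k$, $\theta$ and $H$ are denoted by $N_\theta$, $\theta^*$ and $H_1$ in \cite{LMT}.

\subsection{Expected information gain}

Let $\KL(f\,\|\,q)=\int f\log(f/q)$, and let $\E$ denote the expectation over both $\theta$ and $Z$. The expected information gain and its fast estimate are
\begin{align}
I&=\E\,\KL(p_Y\,\|\,p)=\E\bigl[\log p_Y(\theta)-h(\theta)\bigr],\label{I}\\
\hat I&=\int\Bigl[-\frac12\log\bigl((2\pi)^k\det H(u)^{-1}\bigr)-\frac k2-h(u)\Bigr]p(u)\,du.\label{Ihat}
\end{align}

\section{Error of the Fast Estimate}

Let $\Theta\subseteq\R^k$ be a convex set outside which $p$ vanishes. After a translation, $0\in\Theta$. We assume the following, with constants $a,b>0$ that do not depend on $N$.

\begin{itemize}
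\item {\it Assumption A1}. $H(u)\succeq a^2N\,\mathrm{Id}_k$ for $u\in\Theta$.

\item {\it Assumption A2}. $G\in C^2(\R^k)$, and $|\nabla G|,\ |\nabla\nabla G|\le b\sqrt N$ on $\Theta$.

\item {\it Assumption A3}. $|G(u)-G(u')|\ge a\sqrt N\,\min(|u-u'|,1)$ for $u,u'\in\Theta$.

\item {\it Assumption A4}. The density $p$ is weakly differentiable on $\R^k$, and its Fisher information $J=\E|\nabla h(\theta)|^2$ is finite, where $\nabla h=\nabla p/p$. Also, $\E|\theta|^5<\infty$.
\end{itemize}

Assumption A1 is the lower bound on the Jacobians in \cite{LMT}, required only after summation over the measurements. Assumption A2 is the smoothness assumption of \cite{LMT}, together with the bounds used in the appendices of that paper. Assumption A3 is identifiability. By Taylor's formula, A1 and A2 already imply it, with $a/2$ in place of $a$, when $|u-u'|\le a/b$. It therefore adds only that distant parameters produce records whose mean square difference stays away from zero. For a repeated experiment on a compact $\Theta$, this just means that the model is injective. Assumption A4 takes the place of the fourth-order Taylor expansion of $h$ in \cite{LMT}.

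\subsection{Main results}

Let $\Lambda$ be a maximal subset of $\{u\in\Theta:|u|\le N^2\}$ whose points are at least $N^{-1/2}$ apart. This grid is finite, and it serves only in the proof. Breaking ties in a fixed order, define
\[
\bt=\arg\min_{u\in\Lambda}|Y-G(u)|,\qquad A=H(\bt),\qquad w(u)=v(\bt)-A\,(u-\bt).
\]
Thus $w$ is the Gauss--Newton linearization of $v$ at $\bt$. It is also the gradient of $\log q_Y$, where $q_Y$ is the density of
\[
\mathcal N\bigl(\bt+A^{-1}v(\bt),\,A^{-1}\bigr).
\]
The results below hold for every $N\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $k$, $d$, $a$, $b$, $J$ and $\E|\theta|^5$.

\begin{thm}\label{T1}
Under assumptions A1--A4,
\[
\E|\theta-\bt|^4\le CN^{-2}\qquad\text{and}\qquad \E|v(\theta)-w(\theta)|^2\le C.
\]
\end{thm}

\begin{thm}\label{T2}
Under assumptions A1--A4, $\ \E\,\KL(p_Y\,\|\,q_Y)\le CN^{-1}$.
\end{thm}

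\begin{thm}\label{T3}
(Main theorem; cf.\ \cite[Theorem~4]{LMT}) Under assumptions A1--A4,
\[
|I-\hat I|\le CN^{-1}.
\]
\end{thm}

\begin{rmk}
The bound is uniform over all setups that share the constants $a$ and $b$. Among such setups with $N$ measurements, a maximizer of $\hat I$ therefore maximizes $I$ to within $2C/N$.
\end{rmk}

\subsection{Proof of the main results}

We quote one result, the Gaussian logarithmic Sobolev inequality \cite{Gross}, written after an affine change of variables. If $q$ is a Gaussian density on $\R^k$ with covariance $\Sigma$ and $f$ is a weakly differentiable probability density, then
\begin{equation}\label{LSI}
\KL(f\,\|\,q)\le\frac12\int\Bigl(\nabla\log\frac fq\Bigr)^{\!\top}\Sigma\,\Bigl(\nabla\log\frac fq\Bigr)\,f\,du .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Substituting $Y=G(\theta)+Z$, we have
\[
v(\theta)-w(\theta)=\bigl(\nabla G(\theta)-\nabla G(\bt)\bigr)^{\top}Z
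-\nabla G(\bt)^\top\bigl(G(\theta)-G(\bt)-\nabla G(\bt)(\theta-\bt)\bigr).
\]
By A2, the last term has norm at most $b^2N|\theta-\bt|^2/2$. Both claims thus follow from $\E X(\bt)\le C$, where
\[
X(u)=N^2|\theta-u|^4+\bigl|\bigl(\nabla G(\theta)-\nabla G(u)\bigr)^\top Z\bigr|^2 .
\]
We write $\E_\theta$ and $\mathbb P_\theta$ for expectation and probability given $\theta$.

Suppose first that $|\theta|\le N^2$. By maximality, some $u_0\in\Lambda$ lies within $N^{-1/2}$ of $\theta$, so $|G(u_0)-G(\theta)|\le b$. Fix $u\in\Lambda$ and put $\Delta=|G(u)-G(\theta)|$. If $\bt=u$, then $Y$ belongs to the set $\{y:|y-G(u)|\le|y-G(u_0)|\}$. By the triangle inequality, every $y$ in this set satisfies $\Delta\le2|y-G(\theta)|+b$. For $\Delta>b$, the set is therefore a half-space at distance at least $(\Delta-b)/2$ from $G(\theta)$, and has probability at most $e^{-(\Delta-b)^2/8}$. Hence, for every value of $\Delta$,
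\[
\mathbb P_\theta(\bt=u)\le e^{b^2/8-\Delta^2/16}\le Ce^{-cN\min(|\theta-u|^2,\,1)},
\]
where the last step uses A3. Moreover, $\E|B^\top Z|^4\le3|B|^4$ for a fixed matrix $B$, so A2 gives $\E_\theta X(u)^2\le C(1+N|\theta-u|^2)^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sum}
\E_\theta X(\bt)=\sum_{u\in\Lambda}\E_\theta\bigl[X(u)\mathbf 1_{\{\bt=u\}}\bigr]
\le C\sum_{u\in\Lambda}\bigl(1+N|\theta-u|^2\bigr)^2e^{-cN\min(|\theta-u|^2,\,1)} .
\end{equation}
Comparing volumes, a ball of radius $\rho$ contains at most $(1+2\rho\sqrt N)^k$ points of $\Lambda$. The terms with $|\theta-u|\le1$, grouped by the integer part $j$ of $\sqrt N|\theta-u|$, thus add up to at most $C\sum_{j\ge0}(1+j)^{k+4}e^{-cj^2}\le C$. The other terms add up to at most $CN^{5k/2+10}e^{-cN}\le C$.

If instead $|\theta|>N^2$, then $|\theta-\bt|\le2|\theta|$, and
\[
\E_\theta X(\bt)\le16N^2|\theta|^4+4b^2N\cdot dN\le C|\theta|^5 .
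\]
Averaging over $\theta$ completes the proof.
\end{proof}

From now on, the functions $h$, $v$, $w$, $H$ and their derivatives are evaluated at $\theta$ when no argument is shown. We set
\[
\langle x,x'\rangle=x^\top A^{-1}x',\qquad \|x\|^2=\langle x,x\rangle\le\frac{|x|^2}{a^2N},\qquad s=\nabla\log p_Y=\nabla h+v .
\]

\begin{proof}[Proof of Theorem \ref{T2}]
Given $Y$, the parameter $\theta$ has density $p_Y$. We apply \eqref{LSI} to $p_Y$ and $q_Y$, average over $Y$, and use Theorem~\ref{T1}:
\begin{equation}\label{fisher}
0\le\E\,\KL(p_Y\,\|\,q_Y)\le\frac12\,\E\|s-w\|^2\le\frac{J+\E|v-w|^2}{a^2N}\le\frac CN .
\end{equation}
This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By A4 and \eqref{LSI}, the prior has finite divergence from the standard Gaussian, so $\E|h|<\infty$. Since $\log q_Y(\theta)=\frac12\log\det(A/2\pi)-\frac12\|w\|^2$, the definitions \eqref{I} and \eqref{Ihat} give
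\begin{equation}\label{start}
2(I-\hat I)=\E\bigl[\,2\KL(p_Y\,\|\,q_Y)+k-\|w\|^2-\log\det(A^{-1}H)\bigr].
\end{equation}
Using $s=\nabla h+v$ and expanding the squares, we check that
\begin{equation}\label{square}
\|w\|^2=\langle s,2w-v\rangle-\langle\nabla h,v\rangle+\|s-w\|^2-\|\nabla h\|^2 .
\end{equation}
We integrate the first term by parts under the posterior. With $Y$ fixed, $\bt$ and $A$ are constant, and
\[
\nabla w=-A,\qquad \nabla v=W-H,\qquad\text{where}\quad W=\sum_{i=1}^{dN}Z_i\,\nabla\nabla G_i(\theta).
\]
Let $\varphi(u)=A^{-1}(2w(u)-v(u))$. The variables $s$, $v$, $w$, $W$ are square integrable, and $A^{-1}$, $H$ are bounded. Hence, for almost every $Y$, the field $p_Y\varphi$ and its weak divergence $p_Y\,(s\cdot\varphi+\operatorname{div}\varphi)$ are integrable on $\R^k$. The divergence then has integral zero, as one sees by testing it against a cutoff $\chi(u/R)$ and letting $R\to\infty$. Therefore,
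\begin{equation}\label{parts}
\E\langle s,2w-v\rangle=-\E\operatorname{div}\varphi(\theta)=2k-\E\tr\bigl(A^{-1}(H-W)\bigr).
\end{equation}
Substituting \eqref{square} and \eqref{parts} into \eqref{start}, we arrive at the exact identity
\begin{equation}\label{identity}
2(I-\hat I)=D_1+D_2+D_3,
\end{equation}
where
\begin{align*}
D_1&=\E\bigl[\,2\KL(p_Y\,\|\,q_Y)-\|s-w\|^2+\|\nabla h\|^2\bigr],\\
D_2&=\E\bigl[\tr(A^{-1}H)-k-\log\det(A^{-1}H)\bigr],\\
D_3&=\E\tr(A^{-1}M),\qquad M=v\,\nabla h^\top-W .
\end{align*}

The first term satisfies $|D_1|\le C/N$ by \eqref{fisher} and A4.

For the second term, A2 gives $|A-H|\le2b^2N|\theta-\bt|$. The eigenvalues $\lambda_i$ of $A^{-1/2}HA^{-1/2}$ therefore satisfy $|\lambda_i-1|\le C|\theta-\bt|$, and also $\lambda_i\ge a^2/b^2$. Since $0\le\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$ for $\lambda>0$, Theorem~\ref{T1} yields
\[
0\le D_2=\E\sum_{i=1}^k(\lambda_i-1-\log\lambda_i)\le C\,\E|\theta-\bt|^2\le C/N .
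\]

For the third term, recall that $v=\nabla G(\theta)^\top Z$. Given $\theta$, the matrix $M$ is thus linear in $Z$, so $\E\tr(H^{-1}M)=0$, and A2 gives $\E|M|^2\le2b^2N(J+1)$. Also, $|A^{-1}-H^{-1}|=|A^{-1}(H-A)H^{-1}|\le C|\theta-\bt|/N$. By the Cauchy--Schwarz inequality and Theorem~\ref{T1},
\[
|D_3|=\bigl|\E\tr\bigl((A^{-1}-H^{-1})M\bigr)\bigr|
\le\frac CN\bigl(\E|\theta-\bt|^2\bigr)^{1/2}\bigl(\E|M|^2\bigr)^{1/2}\le\frac CN .
\]
Together with \eqref{identity}, these three bounds prove the theorem.
\end{proof}

\begin{rmk}\label{moment}
The fifth moment, which is automatically finite for bounded $\Theta$, serves only to truncate the grid and to ensure $\E|h|<\infty$. If A3 holds with $|u-u'|$ in place of the minimum, it can be replaced by $\E|h|<\infty$, which is needed for $\hat I$ to be finite. Indeed, take $\Lambda$ maximal in all of $\Theta$. Then $\bt$ exists because each bounded set contains $G(u)$ for only finitely many $u\in\Lambda$. The bound \eqref{sum} holds for every $\theta\in\Theta$ without the minimum, and the series in $j$ covers the whole grid.
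\end{rmk}

\section{Examples}

We now show that the rate is sharp and that the added conditions on the prior, on identifiability and on the derivatives cannot be omitted. In all examples $k=1$, $C_\epsilon$ is the identity, and both assumptions printed in \cite{LMT} hold: each output is $C^2$, and the norms of the Jacobians are uniformly bounded away from zero.

\subsection{Regularity of the prior}

Let $d=1$ and let every output equal $\theta$, so that A1--A3 hold. Write $S(f)=-\int f\log f$, and let $f_t$ be the convolution of $p$ with $\mathcal N(0,t)$. The sample mean is sufficient, which gives
\[
I-\hat I=S(f_{1/N})-S(p).
\]
For the standard normal prior this equals $\frac12\log(1+1/N)$, so the rate in Theorem~\ref{T3} is attained.

For the uniform prior on $[0,1]$, we have $S(p)=0$ and $f_{1/N}\le1$. Moreover, $0.1\le f_{1/N}\le0.5$ on $[-N^{-1/2},0]$. Hence $I-\hat I\ge0.2\,N^{-1/2}$. The rate $N^{-1}$ thus fails for uniform priors, the type used in the numerical examples of \cite{LMT}.

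More generally, let $p$ have finite variance and entropy, and write $J(f)$ for the Fisher information of $f$. De Bruijn's identity, $\frac{d}{dt}S(f_t)=\frac12J(f_t)$ for $t>0$ \cite{Stam}, and the inequality $S(f_t)\ge S(p)$ give $I-\hat I\ge\frac12\int_0^{1/N}J(f_t)\,dt$. Fisher information is lower semicontinuous, so $\liminf N(I-\hat I)\ge J(p)/2$. Finite Fisher information is therefore necessary for the rate $N^{-1}$ already in this model.

\subsection{Identifiability}

Multimodal posteriors are a known obstacle to the approximation \cite{Long22}. Let $d=2$ and let every output equal $(\cos\theta,\sin\theta)$, so that $H=N$. Take a prior $p_0$ supported in $[0,1]$ with finite Fisher information, and let $p_1(u)=\frac12p_0(u)+\frac12p_0(u-2\pi)$. Assumptions A1, A2 and A4 hold for both priors. They induce the same law of $G(\theta)$, and hence the same $I$, but their values of $\hat I$ differ by $\log2$. For at least one of them, the error does not tend to zero.

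\subsection{Uniform bounds on the derivatives}

Let $d=3$, let the prior be standard normal, and take the outputs
\[
\bigl(\theta,\ m^{-1}\cos(3m\theta),\ m^{-1}\sin(3m\theta)\bigr),\qquad m=1,\dots,N.
\]
All assumptions hold except the bound on $\nabla\nabla G$. Here $H=10N$ and $\hat I=\frac12\log(10N)$. Information is subadditive over observations that are independent given $\theta$, and a scalar signal in unit Gaussian noise carries at most half its mean square. Treating the first components together, we get $I\le\frac12\log(N+1)+\pi^2/12$. Thus $\hat I-I>0.3$ for large $N$.

\subsection{The higher-order formula}

Let $\hat\theta$ be the posterior mode, and let $\mathcal H$ be the full Hessian of $-\log p_Y$ at $\hat\theta$. For $k=1$, Theorem~3 of \cite{LMT} asserts that $I=\E F+\mathcal O(N^{-2})$, where
\begin{equation}\label{F}
F=\frac12\log\frac{\mathcal H}{2\pi e}-h(\hat\theta)-\frac{h''(\hat\theta)}{2\mathcal H}.
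\end{equation}
Let $d=1$ and let every output equal $g(\theta)$, where $g'=e^{\sin g}$ and $g(0)=0$. Choose the prior so that $g(\theta)$ is standard normal. The model and the prior are smooth, and A1--A4 hold on $\R$. Nevertheless, the calculation in Appendix~A gives
\begin{equation}\label{gap}
I-\E F=\frac{1+e^{-2}}{4N}+\mathcal O(N^{-2}).
\end{equation}

\section{Conclusion}

We have proved that the fast estimate of Long, Motamed and Tempone differs from the expected information gain by at most $C/N$, for identifiable models with two bounded derivatives and priors satisfying A4. The proof consists of a sum over a grid, the Gaussian logarithmic Sobolev inequality and one integration by parts. It holds for every $N$ and does not require repeated measurements. The rate is sharp, and it can drop to $N^{-1/2}$ or worse when the prior density has a jump.

\section*{Appendix A.}

Here we verify \eqref{gap}. Put $\varepsilon=1/(N+1)$ and $\mu=\varepsilon\sum_iY_i$, so that $\mu\sim\mathcal N(0,1-\varepsilon)$. In the variable $x=g(u)$ the problem is linear and Gaussian, so $I=-\frac12\log\varepsilon$. With derivatives taken in $u$, we have
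\[
h(u)=-\tfrac12x^2+\sin x-\tfrac12\log2\pi,\qquad
h''(u)=-e^{2\sin x}\bigl(1+\sin x+x\cos x-\cos^2x\bigr).
\]
Up to a constant, $-\log p_Y(u)=(x-\mu)^2/(2\varepsilon)-\sin x$, which is strictly convex in $x$. Thus $\hat x=g(\hat\theta)$ satisfies $\hat x=\mu+\varepsilon\cos\hat x$, and $\mathcal H=e^{2\sin\hat x}(\varepsilon^{-1}+\sin\hat x)$. Substituting into \eqref{F}, we find
\begin{align*}
2(F-I)&=\hat x^2-1+\log(1+\varepsilon\sin\hat x)
+\varepsilon\,\frac{1+\sin\hat x+\hat x\cos\hat x-\cos^2\hat x}{1+\varepsilon\sin\hat x}\\
&=(\mu^2-1+\varepsilon)+\varepsilon\,(2\sin\mu+3\mu\cos\mu)-\varepsilon\cos^2\mu
+\mathcal O\bigl(\varepsilon^2(1+|\mu|)\bigr),
\end{align*}
with an absolute implied constant. The first two terms have mean zero, and $\E\cos^2\mu=\frac12(1+e^{-2(1-\varepsilon)})$. This gives \eqref{gap}.

\end{document}
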